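# Particle Gibbs with Ancestor Sampling, One Generation at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle Gibbs with ancestor sampling (PGAS) turns a particle filter into a Markov kernel on trajectories. Its validity rests on a theorem of Lindsten, Jordan and Schön: the kernel preserves its target for any number of particles, whether or not the model is Markovian. We give a short proof by induction on the number of time steps. Once the first generation of particles is fixed, PGAS consists of one ordinary Gibbs update followed by PGAS for a model with one step fewer. The theorem then follows from Bayes' rule applied to that generation, and the joint law of the particle system is never needed. The same recursion gives uniform ergodicity and shows that PGAS is the time reversal of particle Gibbs with backward simulation.

## 1 Introduction

Sequential Monte Carlo approximates a high-dimensional distribution by building trajectories one coordinate at a time. The particle Gibbs (PG) sampler of Andrieu, Doucet and Holenstein [1] converts this approximation into an exact Markov chain Monte Carlo update by keeping a reference trajectory among the particles. Two modifications can greatly improve its mixing. PG with backward simulation (PGBS) [2] reselects the trajectory in a second pass. PG with ancestor sampling (PGAS), due to Lindsten, Jordan and Schön [3], redraws the past of the reference during the forward pass.

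The main theorem of [3] states that the PGAS kernel leaves its target invariant. Its proof starts from the extended target of [1], a density for all particles and ancestor indices. It computes several conditionals of this density, identifies the algorithm with a partially collapsed Gibbs sampler [4], and checks that the collapsing is done in a valid order. It ends with an appeal to a relabelling argument of Chopin and Singh [5].

Later work has simplified and extended this reasoning. Finke, Doucet and Johansen [6] justify ancestor sampling for a more general extended target. Del Moral, Kohn and Patras [7] derive the validity of PG and PGBS from a duality formula for the whole particle system. When the weights depend only on the current state, the ancestor indices are independent given the particles under the extended target. This gives a quick argument [5, 8], but one that does not apply to the history-dependent weights allowed in [3]. For Markovian models, Finke and Thiery [9, Appendices A.2 and C.2] give short proofs through algebraic identities for the joint law of all the variables generated. Finke, Johansen, Lee and Murray [10] use index distributions on an extended space to cover ancestor sampling with very general resampling schemes.

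The proof given here examines only the first generation of particles. Given that generation, a second-generation particle together with its ancestor index can serve as the *initial* state of a shorter model, and the rest of the algorithm is exactly PGAS for that model. An induction hypothesis therefore accounts for all later generations at once. We need no law for the genealogy, no partial collapsing and no unbiasedness property of the particle filter.

The ingredients for a single generation are known. Placing the current state at a random position among independent proposals is the usual justification of conditional importance sampling [1, 11, 12]. Replacing a variable by an index into a pool of candidates underlies Neal's embedded hidden Markov models [13]. Treating a particle and its ancestor index as one draw goes back to Pitt and Shephard [14]. Our contribution is the recursion that reduces the whole theorem to the one-generation calculation. We are not aware of an earlier proof of this form.

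Sections 2 and 3 define the model and the kernel. Section 4.1 contains the complete proof of invariance, which relies on no result from the literature. Section 4.2 treats ergodicity, Section 5 treats related kernels, and Section 6 concludes.

## 2 Sequential Monte Carlo

Let $\mathsf X_1,\dots,\mathsf X_T$ be measurable spaces with $\sigma$-finite measures $dx_1,\dots,dx_T$. A *model with $T$ steps* consists of measurable functions $\gamma_t(x_{1:t})\in[0,\infty)$ and jointly measurable proposal densities $r_t(x_t\mid x_{1:t-1})$, for $t=1,\dots,T$. Both may depend on the entire past. Put $Z=\int\gamma_T(x_{1:T})\,dx_{1:T}$. When $0<Z<\infty$, the *target* is $\bar\gamma_T=\gamma_T/Z$.

This is the setting of [3], with the fixed parameter $\theta$ suppressed. For the sake of the induction, we allow the spaces to differ and do not require the intermediate $\gamma_t$ to be integrable.

With $\gamma_0=1$, the weight functions are

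$$
W_t(x_{1:t})=\frac{\gamma_t(x_{1:t})}{\gamma_{t-1}(x_{1:t-1})\,r_t(x_t\mid x_{1:t-1})}. \tag{1}
$$

At time $t$ the sampler holds $N$ trajectories $x_{1:t}^i$ with weights $w_t^i=W_t(x_{1:t}^i)$. For $t\ge2$, an ancestor index and a new state are proposed together from

$$
M_t(j,x_t)=\frac{w_{t-1}^j}{\sum_l w_{t-1}^l}\,r_t(x_t\mid x_{1:t-1}^j). \tag{2}
$$

Let $\mathcal S=\{x_{1:T}:\gamma_T(x_{1:T})>0\}$. Throughout, we require the weights to be defined along trajectories in $\mathcal S$.

**(A1)** For $x_{1:T}\in\mathcal S$, the denominator in (1) is positive for every $t$.

This requirement is implicit in the algorithm of [3], which divides by these quantities, and it follows from the support condition in [3, Section 4.2]. Elsewhere, a ratio with zero denominator is read as zero.

*Remark.* For invariance it is enough that (A1) hold $\bar\gamma_T$-almost everywhere. In that case, set $\gamma_T$ to zero on the exceptional subset of $\mathcal S$, which is $dx_{1:T}$-null. When the reference has a density, the particles below have a joint density, so almost surely $\gamma_T$ is never evaluated on that subset.

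## 3 The PGAS kernel

PGAS reserves the $N$th particle of each generation for a reference trajectory $x'_{1:T}$. At time $t$ it chooses an ancestor for this particle using the weights

$$
\widetilde w_{t-1\mid T}^{\,i}=w_{t-1}^i\,\frac{\gamma_T(x_{1:t-1}^i,x'_{t:T})}{\gamma_{t-1}(x_{1:t-1}^i)}. \tag{3}
$$

**Algorithm 1** (PGAS [3, Algorithm 2]). The input is $x'_{1:T}\in\mathcal S$.

1. Draw $x_1^i\sim r_1$ independently for $i<N$, and set $x_1^N=x_1'$.
2. For $t=2,\dots,T$:
   - (a) Draw $a_t^N$ with $\mathbb P(a_t^N=i)\propto\widetilde w_{t-1\mid T}^{\,i}$, and set $x_t^N=x_t'$.
   - (b) Draw $(a_t^i,x_t^i)\sim M_t$ independently for $i<N$.
   - (c) Set $x_{1:t}^i=(x_{1:t-1}^{a_t^i},x_t^i)$ for all $i$.
3. Draw $k$ with $\mathbb P(k=i)\propto w_T^i$, and return $x_{1:T}^\star=x_{1:T}^k$.

The draws in (a) and (b) are conditionally independent, so their order is immaterial. Step (a) keeps the path $(x_{1:t}^N,x'_{t+1:T})$ in $\mathcal S$. By (A1), the $N$th term of each normalizing sum is therefore positive. The output lies in $\mathcal S$ because $w_T^k>0$. Thus Algorithm 1 defines a Markov kernel $P$ on $\mathcal S$, the *PGAS kernel*.

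## 4 Theoretical justification

### 4.1 Stationary distribution

The result to be proved is the following.

**Theorem 1** (Lindsten, Jordan and Schön [3, Theorem 1]). *For every $N\ge1$ and every model with $0<Z<\infty$, the kernel $P$ leaves $\bar\gamma_T$ invariant. That is, if $x'_{1:T}\sim\bar\gamma_T$, then $x^\star_{1:T}\sim\bar\gamma_T$.*

Write $\xi=(\xi^1,\dots,\xi^N)$ for the first generation of particles and $z'=x'_{2:T}$ for the rest of the reference. Define

$$
\gamma_t^\xi(j,x_{2:t})=\frac{\gamma_t(\xi^j,x_{2:t})}{c\,r_1(\xi^j)},\qquad c=\sum_{l=1}^N W_1(\xi^l). \tag{4}
$$

By (1), (3) and (A1),

$$
w_1^j=c\,\gamma_1^\xi(j)\qquad\text{and, if } T\ge2,\qquad \widetilde w_{1\mid T}^{\,j}=c\,\gamma_T^\xi(j,z'). \tag{5}
$$

For $T\ge2$, the *reduced model* has the $T-1$ states $(j,x_2),x_3,\dots,x_T$, with counting measure on $j\in\{1,\dots,N\}$. Its unnormalized targets are $\gamma_2^\xi,\dots,\gamma_T^\xi$. Its initial proposal is $M_2(j,x_2)$, and its later proposals are $r_t(x_t\mid\xi^j,x_{2:t-1})$. It inherits (A1), since $\gamma_T^\xi(j,z)>0$ implies $(\xi^j,z)\in\mathcal S$.

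**Lemma 1.** *Let $T\ge2$. Given $\xi$, $z'$ and $a_2^N$, the remainder of Algorithm 1 is Algorithm 1 for the reduced model with reference $(a_2^N,z')$. Here a reduced trajectory $(j,x_{2:t})$ represents the trajectory $(\xi^j,x_{2:t})$.*

*Proof.* At time 2 the algorithm draws $N-1$ independent pairs from $M_2$ and takes $(a_2^N,x_2')$ as the $N$th pair. This is step 1 for the reduced model. The later proposals agree by definition, so it remains to compare weights. Only indices $j$ with $w_1^j>0$ are selected, and for these the initial weight of the reduced model is

$$
\frac{\gamma_2^\xi(j,x_2)}{M_2(j,x_2)}
=\frac{\gamma_2(\xi^j,x_2)}{r_1(\xi^j)\,w_1^j\,r_2(x_2\mid\xi^j)}
=W_2(\xi^j,x_2).
$$

In every later use of (1) and (3), the reduced targets enter through a ratio with the same $j$ above and below. The factor $c\,r_1(\xi^j)$ cancels, so these weights agree as well. ∎

*Proof (Theorem 1).* We use induction on $T$, for all models simultaneously. Let $x'_{1:T}\sim\bar\gamma_T$.

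The algorithm uses $\xi$ only by selecting entries with probabilities proportional to $W_1(\xi^j)$ or to $\gamma_T(\xi^j,z')/r_1(\xi^j)$, and then using the selected values. Reordering $\xi$ therefore does not change the law of the output. So we may place $x_1'$ at an independent, uniformly chosen position $b$ of $\xi$. The density of $(\xi,b,z')$ is then

$$
\frac1N\,\bar\gamma_T(\xi^b,z')\prod_{i\ne b}r_1(\xi^i)
=\Bigg[\frac{c}{NZ}\prod_{i=1}^N r_1(\xi^i)\Bigg]\gamma_T^\xi(b,z').
$$

The bracket depends on $\xi$ alone. By Bayes' rule, $\gamma_T^\xi$ can almost surely be normalized to a probability density $\bar\gamma_T^\xi$, and

$$
(b,z')\mid\xi\ \sim\ \bar\gamma_T^\xi. \tag{6}
$$

If $T=1$, then (5) and (6) show that $k$ and $b$ have the same law given $\xi$. Hence $x_1^\star=\xi^k$ has the law of $\xi^b=x_1'$.

If $T\ge2$, they show that $a_2^N$ and $b$ have the same law given $(\xi,z')$. Hence $(a_2^N,z')\sim\bar\gamma_T^\xi$ given $\xi$. By Lemma 1 and the induction hypothesis, the output $(j^\star,z^\star)$ of the reduced algorithm also has law $\bar\gamma_T^\xi$ given $\xi$. Comparing with (6), we conclude that $x^\star_{1:T}=(\xi^{j^\star},z^\star)$ has the law of $(\xi^b,z')=x'_{1:T}$. ∎

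### 4.2 Ergodicity

Lemma 1 also yields the uniform ergodicity result of [3]. The estimate and its constant are those of [3], with the recursion replacing an iterated integral. We write $\|\mu-\nu\|_{\mathrm{TV}}=\sup_B|\mu(B)-\nu(B)|$.

**(A2)** There is a constant $\kappa\in(0,\infty)$ with $W_t\le\kappa$ for all $t$.

**Theorem 2** ([3, Theorem 3]). *Assume (A2), $N\ge2$ and $0<Z<\infty$. Put $\varepsilon=(N-1)/(N\kappa)$. Then, for every $x'_{1:T}\in\mathcal S$ and $n\ge1$,*

$$
\|P^n(x'_{1:T},\cdot)-\bar\gamma_T\|_{\mathrm{TV}}\le(1-\varepsilon^TZ)^n.
$$

*Proof.* We show by induction on $T$, without any condition on $Z$, that $P(x'_{1:T},B)\ge\varepsilon^T\int_B\gamma_T$ for all measurable $B$. Keep $x_1'$ at position $N$. Then

$$
P(x'_{1:T},B)\ \ge\ \varepsilon^{T-1}\,\mathbb E\Bigg[\sum_{j=1}^N\int \mathbf 1_B(\xi^j,z)\,\frac{\gamma_T(\xi^j,z)}{c\,r_1(\xi^j)}\,dz\Bigg].
$$

For $T=1$ there is no variable $z$, and this is an equality by step 3. For $T\ge2$ it follows from Lemma 1 and the induction hypothesis, because each reduced weight equals an original weight or zero.

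Now discard the term $j=N$ and use $c\le N\kappa$. Since $\xi^j\sim r_1$ for $j<N$, each remaining term has expectation at least $(N\kappa)^{-1}\int_B\gamma_T$. This completes the induction.

With $\delta=\varepsilon^TZ$, we can thus write $P=\delta\bar\gamma_T+(1-\delta)R$ for a Markov kernel $R$. If $\delta=1$ we are done. Otherwise $R$ preserves $\bar\gamma_T$ by Theorem 1, so

$$
P^n=\big(1-(1-\delta)^n\big)\bar\gamma_T+(1-\delta)^nR^n,
$$

which gives the bound. ∎

If the algorithm can be run from a reference outside $\mathcal S$, its output lies in $\mathcal S$. The bound then holds with exponent $n-1$.

## 5 Related kernels

### 5.1 Other updates of the ancestor index

The ancestor index need not be drawn exactly, as noted in [3, Section 6.2]. For each probability vector $\rho$ on $\{1,\dots,N\}$, let $K_\rho$ be a transition matrix, measurable in $\rho$, that preserves $\rho$. Suppose that permuting the entries of $\rho$ permutes the rows and columns of $K_\rho$ in the same way.

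**Proposition 1.** *Theorems 1 and 2 remain true if step 2(a) draws $a_t^N\sim K_\rho(N,\cdot)$, where $\rho$ is proportional to the weights (3).*

*Proof.* See Appendix A. ∎

The identity matrix gives the PG kernel of [1]. A Metropolis step that proposes uniformly among the other indices gives the forced move considered in [3].

### 5.2 Backward simulation

PGBS runs steps 1 and 2 with $a_t^N=N$, and draws $j_T$ with probabilities proportional to $w_T^i$. For $t=T-1,\dots,1$, it then draws $j_t$ with

$$
\mathbb P(j_t=i)\ \propto\ w_t^i\,\frac{\gamma_T(x_{1:t}^i,x_{t+1}^{j_{t+1}},\dots,x_T^{j_T})}{\gamma_t(x_{1:t}^i)},
$$

and it returns $x^\circ_{1:T}=(x_1^{j_1},\dots,x_T^{j_T})$.

**Proposition 2.** *PGAS and PGBS are time reversals of each other: if $x'_{1:T}\sim\bar\gamma_T$, then $(x'_{1:T},x^\star_{1:T})$ and $(x^\circ_{1:T},x'_{1:T})$ have the same law.*

*Proof.* See Appendix A. ∎

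For the bootstrap filter in a state-space model, this follows from the equality of the two kernels [3, Proposition 1] and the reversibility of PGBS [5, Proposition 9]. A related connection between the two joint laws appears in [9, Appendix C.2]. Proposition 2 needs no Markov property. It implies that, with untruncated weights, the two stationary chains have the same autocovariances for every square-integrable function of the trajectory.

## 6 Discussion

The proof rests on a closure property: conditioning PGAS on its first generation and first ancestor draw leaves another instance of PGAS. The generality of the setting in [3] is what makes this work. The reduced model carries the index $j$ in its history, which causes no difficulty because arbitrary dependence on the past is already allowed. Each ancestor draw becomes an ordinary Gibbs update in a model whose later particles have not yet been introduced, so there is nothing to collapse.

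Like the theorem in [3], the argument concerns multinomial resampling. Independence of the draws from $M_2$ is what makes the second generation an initial generation of the same kind as the first. Dependent resampling schemes, such as those in [10], would require a broader induction hypothesis and are not treated here.

## A Proofs

### A.1 Proof of Proposition 1

Since $K_\rho$ preserves $\rho$, it cannot move from an index of positive probability to one of zero probability. The reference path therefore stays in $\mathcal S$, and the algorithm is well defined. Lemma 1 still holds, because the original and reduced models have the same ancestor weights. The proof of Theorem 2 uses nothing else about step 2(a), apart from Theorem 1.

In the proof of Theorem 1, the permutation property of $K_\rho$ lets us move $x_1'$ to position $b$, provided that we draw $a_2^N$ from $K_\rho(b,\cdot)$. By (5) and (6), $b$ has law $\rho$ given $(\xi,z')$. Hence so does $a_2^N$, and the rest of the proof is unchanged. ∎

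### A.2 Proof of Proposition 2

We use induction on $T$. Place $x_1'$ at a uniform position $b$ as before, setting $a_2^N=b$ in PGBS, and condition on $\xi$. If $T=1$, the two algorithms coincide. The indices $b$ and $k$ are then conditionally independent with the same law, which proves the claim.

Let $T\ge2$. Write $P^\xi$ and $P^\xi_{\mathrm{BS}}$ for the PGAS and PGBS kernels of the reduced model. Let $G^\xi$ be the Gibbs kernel that redraws $j$ given $z$ under $\bar\gamma_T^\xi(j,z)$.

By (5) and Lemma 1, PGAS moves $(b,z')$ according to $G^\xi P^\xi$. The cancellation in Lemma 1 applies equally to the backward weights. Hence PGBS, up to and including the draw of $j_2$, is PGBS for the reduced model. Its final draw, that of $j_1$, is $G^\xi$ by (5). Thus PGBS moves $(b,z')$ according to $P^\xi_{\mathrm{BS}}G^\xi$.

With respect to $\bar\gamma_T^\xi$, the kernel $G^\xi$ is its own reversal, and $P^\xi_{\mathrm{BS}}$ is the reversal of $P^\xi$ by induction. So $P^\xi_{\mathrm{BS}}G^\xi$ is the reversal of $G^\xi P^\xi$. By (6), both moves start from $\bar\gamma_T^\xi$. Applying $(j,z)\mapsto(\xi^j,z)$ to the input and the output, and averaging over $\xi$, proves the claim. ∎
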